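# Short Proofs of Lower Bounds on the Number of Iterations for LDPC Ensembles over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Sason and Wiechman proved a lower bound on the number of message-passing iterations for low-density parity-check (LDPC) ensembles over the binary erasure channel. Their bound is inversely proportional to the gap to capacity, and it depends on the fraction of degree-2 variable nodes. This paper derives it from one pointwise inequality, with no geometric construction and no use of the stability condition. A second short argument shows that the bound remains true when the fraction of degree-2 variable nodes is replaced by 1. The number of iterations therefore grows at least like the inverse of the gap even when there are no such nodes. Both results concern the flooding schedule at infinite block length, for ensembles which achieve vanishing bit erasure probability and, as usual, have no nodes of degree 1. Admitting check nodes of degree 1 lowers the bounds by at most one iteration.

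## 1 Introduction

Low-density parity-check (LDPC) codes can approach the capacity of the binary erasure channel (BEC) under message-passing decoding, as was shown by Luby et al. [5] and by Shokrollahi [10]. The decoder, however, slows down as the rate approaches capacity. Khandekar and McEliece [3] conjectured that about $1/\varepsilon$ iterations are needed when the design rate is a fraction $1-\varepsilon$ of capacity. Integral approximations to the number of iterations were developed for code design by Ma and Yang [6] and by Jamali et al. [2].

A rigorous lower bound was obtained by Sason and Wiechman [9, Theorem 1]. Their proof starts from the area theorem of Ashikhmin, Kramer and ten Brink [1], by which the area between the two curves of density evolution is proportional to the gap to capacity. Two triangles are attached to each iteration, and all the triangles are shown to be disjoint and to lie between the curves. The stability condition is then used to compare the two families of triangles, and the Cauchy–Schwarz inequality completes the proof.

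That bound is void when there are no variable nodes of degree 2. This case does occur near capacity. Kudekar and Urbanke [4], following work of Mergen which they describe, construct capacity-approaching ensembles for the BEC without such nodes.

This paper gives a shorter proof of the Sason–Wiechman bound, with the same constant and the same range of parameters. It rests on the fact that $f(y)/y$ is non-decreasing when $f$ is convex and $f(0)=0$. This yields a pointwise inequality which replaces both families of triangles and the stability condition. The same fact also yields a stronger bound, in which the degree-2 variable nodes play no part. Only LDPC ensembles are considered, and the companion results of [9] on repeat-accumulate variants are not treated.

Several ingredients come from earlier work. The plan of charging each iteration a quadratic share of an area and then applying the Cauchy–Schwarz inequality is that of [9]. The area identity is a form of the area theorem [1]. The inverse of the check-node curve is a standard tool (see, e.g., [2], [4]), and [4, Lemma 1] also splits the area along the iterations.

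Section 2 fixes the notation, Section 3 states and discusses the results, and Section 4 proves the two theorems. Section 5 concludes the paper. Check nodes of degree 1 are handled in the appendix.

## 2 Preliminaries

### 2.1 LDPC Ensembles

An LDPC ensemble is specified by its degree distributions from the edge perspective,

$$\lambda(x)=\sum_{k\ge2}\lambda_kx^{k-1},\qquad \rho(x)=\sum_{k\ge2}\rho_kx^{k-1},$$

whose coefficients are non-negative and satisfy $\lambda(1)=\rho(1)=1$. This is the usual definition (see, e.g., [8]). The average variable degree $a_{\rm L}$, the variable degree distribution $L$ from the node perspective, and the design rate $R$ are

$$a_{\rm L}=\frac1{\int_0^1\lambda},\qquad L(x)=\sum_{k\ge2}L_kx^k=a_{\rm L}\int_0^x\lambda,\qquad R=1-a_{\rm L}\int_0^1\rho. \tag{1}$$

In particular, the fraction of degree-2 variable nodes is $L_2=a_{\rm L}\lambda_2/2$.

### 2.2 Density Evolution

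The channel is a BEC with erasure probability $p\in(0,1)$ and capacity $C=1-p$. As in [9], the decoder uses the flooding schedule and the block length tends to infinity. Let $y_i$ and $P_i$ be the erasure probabilities of a check-to-variable message and of a code bit after $i$ iterations. They are given by density evolution [7, Chapter 3]:

$$y_0=1,\qquad y_{i+1}=1-\rho\bigl(1-p\lambda(y_i)\bigr),\qquad P_i=pL(y_i). \tag{2}$$

Thus $P_0=p$. The map $y_i\mapsto y_{i+1}$ is increasing and sends $(0,1]$ into itself, so both sequences are positive and non-increasing. If $P_i\to0$, then $y_i\to0$, and the intervals $(y_{i+1},y_i]$ partition $(0,1]$.

## 3 Main Results

**Definition 1.** Let $\varepsilon>0$. An ensemble *achieves a fraction $1-\varepsilon$ of capacity* if $R\ge(1-\varepsilon)C$ and $P_i\to0$. The *number of iterations* required for a target bit erasure probability $P_{\rm b}>0$ is the least $l$ with $P_l\le P_{\rm b}$.

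This is the count used in [9], where $P_l$ is denoted by $P_{\rm b}^{(l-1)}$.

**Theorem 1 [The Sason–Wiechman bound].** Let an LDPC ensemble as in Section 2.1 achieve a fraction $1-\varepsilon$ of the capacity of a BEC with erasure probability $p$. If $P_{\rm b}<pL_2$, then

$$l\ \ge\ \frac{2}{1-p}\Bigl(\sqrt{pL_2}-\sqrt{P_{\rm b}}\Bigr)^2\,\frac1\varepsilon. \tag{3}$$

**Theorem 2 [A bound which is independent of the degree distributions].** Under the same assumptions on the ensemble, if $P_{\rm b}<p$, then

$$l\ \ge\ \frac{2}{1-p}\Bigl(\sqrt{p}-\sqrt{P_{\rm b}}\Bigr)^2\,\frac1\varepsilon. \tag{4}$$

**Corollary 1.** For fixed $p$ and $P_{\rm b}<p$, the ensembles of Theorem 2 require $\Omega(1/\varepsilon)$ iterations, whatever their fraction of degree-2 variable nodes.

**Discussion 1 [On the degree-2 variable nodes].** Since $L_2\le1$, Theorem 2 implies Theorem 1. The latter is proved separately because its proof is the shorter one. For the classical capacity-approaching sequences, $L_2$ tends to $1/2$ (see [9, Discussion 2]), so (4) gains a factor of 2 as $P_{\rm b}\to0$. For $L_2=0$, it is remarked in [9, Section 5] that the triangle method gives bounds which depend on the entire degree distribution. The bound (4) needs no such information.

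**Discussion 2 [On nodes of degree 1].** The proof in [9] also relies on the convention of Section 2.1. It invokes $\lambda(0)=0$ explicitly, and $\rho(0)=0$ is what guarantees that its rightmost triangle stays in the unit square. Without some restriction, (3) fails in degenerate cases. For example, $\lambda(x)=x$ and $\rho(x)=1$ give $R=-1$ and $l=1$, which violates (3) when $(1-p)\varepsilon=2-p$, $p>2/3$ and $P_{\rm b}$ is small. Since some authors admit check nodes of degree 1 (see [4]), we record their effect.

**Proposition 1 [Check nodes of degree 1].** If $\rho$ is allowed a constant term $\rho_1\in(0,1)$, then Theorems 1 and 2 hold with $l+1$ in place of $l$.

## 4 Derivation of the Bounds

### 4.1 Proof of Theorem 1

The function $\rho$ is an increasing convex bijection of $[0,1]$. Hence so is the inverse of the check-node curve,

$$u(y)=1-\rho^{-1}(1-y). \tag{5}$$

**Lemma 1.** The function $u$ satisfies

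$$a_{\rm L}\int_0^1u(y)\,dy=1-R \tag{6}$$

and, for every $i\ge0$,

$$\frac{u(y)}{y}\ \ge\ \frac{p\lambda(y_i)}{y_{i+1}},\qquad y_{i+1}\le y\le y_i. \tag{7}$$

*Proof.* Both $\int_0^1u$ and $\int_0^1\rho$ equal the area of $\{(x,y)\in[0,1]^2: y\ge1-\rho(1-x)\}$, so (6) follows from (1). Since $u$ is convex and $u(0)=0$, the ratio $u(y)/y$ is non-decreasing. By (2), $u(y_{i+1})=p\lambda(y_i)$, and (7) follows. ∎

Fix $i$, and write $a=y_i$ and $b=y_{i+1}$. The ratio $\lambda(y)/y=\lambda_2+\lambda_3y+\cdots$ is non-decreasing and is at least $\lambda_2$. For $y\in[b,a]$, (7) therefore gives

$$u(y)-p\lambda(y)\ \ge\ y\left(\frac{p\lambda(a)}{b}-\frac{p\lambda(a)}{a}\right)=p\,\frac{\lambda(a)}{a}\,\frac yb\,(a-b)\ \ge\ p\lambda_2\,(a-b). \tag{8}$$

Integrate (8) over $[b,a]$ and sum over $i$. By (6) and $a_{\rm L}\lambda_2=2L_2$,

$$C-R=a_{\rm L}\int_0^1(u-p\lambda)\ \ge\ 2pL_2\sum_{i\ge0}(y_i-y_{i+1})^2\ \ge\ \frac{2pL_2\,(1-y_l)^2}{l},$$

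where the last step is the Cauchy–Schwarz inequality for the first $l$ terms. Finally, $pL_2y_l^2\le P_l\le P_{\rm b}$, so

$$\sqrt{pL_2}\,(1-y_l)\ \ge\ \sqrt{pL_2}-\sqrt{P_{\rm b}}\ >\ 0.$$

Since $C-R\le(1-p)\varepsilon$, this proves (3). ∎

### 4.2 Proof of Theorem 2

The factor $L_2$ disappears when the progress of the decoder is measured by $\sqrt{P_i}$ instead of $y_i$. Let $s_i=\sqrt{P_i}-\sqrt{P_{i+1}}$.

**Lemma 2.** For every $i\ge0$,

$$a_{\rm L}\int_{y_{i+1}}^{y_i}u(y)\,dy\ \ge\ P_i\ln\frac{P_i}{P_{i+1}}\ \ge\ P_i-P_{i+1}+2s_i^2. \tag{9}$$

*Proof.* Write $a=y_i$, $b=y_{i+1}$ and $t=\ln(a/b)\ge0$. By (7) and $a_{\rm L}\lambda=L'$,

$$a_{\rm L}\int_b^au(y)\,dy\ \ge\ pL'(a)\,\frac{a^2-b^2}{2b}=p\,aL'(a)\sinh t\ \ge\ p\,aL'(a)\,t.$$

By Jensen's inequality,

$$\frac{P_{i+1}}{P_i}=\sum_k\frac{L_ka^k}{L(a)}\,e^{-kt}\ \ge\ \exp\left(-\frac{aL'(a)}{L(a)}\,t\right).$$

Hence $p\,aL'(a)\,t\ge P_i\ln(P_i/P_{i+1})$, which proves the first inequality. For the second, let $w=1-\sqrt{P_{i+1}/P_i}\in[0,1)$. Since $-\ln(1-w)\ge w+w^2/2$,

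$$P_i\ln\frac{P_i}{P_{i+1}}=-2P_i\ln(1-w)\ \ge\ P_i(2w-w^2)+2P_iw^2=P_i-P_{i+1}+2s_i^2.\qquad ∎$$

Sum (9) over $i\ge0$. The left-hand sides add up to $1-R$ by (6), and the differences $P_i-P_{i+1}$ add up to $p$. The Cauchy–Schwarz inequality then gives

$$(1-p)\varepsilon\ \ge\ C-R\ \ge\ 2\sum_{i=0}^{l-1}s_i^2\ \ge\ \frac2l\Bigl(\sqrt p-\sqrt{P_l}\Bigr)^2.$$

Since $P_l\le P_{\rm b}<p$, this proves (4). ∎

**Remark 1.** Summing only the first inequality in (9) gives

$$1-R\ \ge\ \sum_{i\ge0}P_i\ln\frac{P_i}{P_{i+1}}.$$

The right-hand side is an upper Riemann sum for $\int_0^pP\,d(\ln P)=p$, with one interval per iteration. The gap to capacity is thus at least the error of this sum, and a small error requires many intervals. The second inequality in (9) is a one-sided form of the standard comparison between relative entropy and squared Hellinger distance.

## 5 Summary and Conclusions

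The Sason–Wiechman bound for LDPC ensembles over the BEC follows by integrating the pointwise inequality (8) and applying the Cauchy–Schwarz inequality. The original proof bounds the two curves through their slopes at the origin, and it needs the stability condition to relate these slopes. The present proof uses the chords from the origin to the points visited by the decoder. The two chords end at the same height $p\lambda(y_i)$, so the recursion (2) already relates them.

These chords also carry information when $\lambda'(0)=0$. This leads to Theorem 2, whose bound depends only on the channel, the target bit erasure probability and the gap to capacity. The arguments use the one-dimensional form of density evolution, and they do not address other channels.

## Appendix: Proof of Proposition 1

As in [4], define $u$ by (5) on $[0,1-\rho_1]$, and let $u=1$ on $[1-\rho_1,1]$. The proof of (6) is unchanged. The function $u$ is convex on $[0,1-\rho_1]$, and $y_1\le1-\rho_1$. Hence (7) and (9) still hold for all $i\ge1$.

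For $i=0$, we use $u\ge u(y_1)=p$ on $[y_1,1]$. Since $a_{\rm L}\ge2$, the inequalities of Jensen and Bernoulli give

$$\sqrt{L(y_1)}\ \ge\ y_1^{a_{\rm L}/2}\ \ge\ 1-\frac{a_{\rm L}}2(1-y_1).$$

Therefore

$$a_{\rm L}\int_{y_1}^1u(y)\,dy\ \ge\ p\,a_{\rm L}(1-y_1)\ \ge\ 2p\Bigl(1-\sqrt{L(y_1)}\Bigr)=P_0-P_1+s_0^2.$$

Summing as in Section 4.2, and applying the Cauchy–Schwarz inequality to the $l+1$ numbers $s_0/2,\ s_0/2,\ s_1,\dots,s_{l-1}$, we obtain

$$(1-p)\varepsilon\ \ge\ s_0^2+2\sum_{i=1}^{l-1}s_i^2\ \ge\ \frac{2}{l+1}\Bigl(\sqrt p-\sqrt{P_{\rm b}}\Bigr)^2.$$

This is (4) with $l+1$ in place of $l$. The same form of (3) follows because $L_2\le1$. ∎
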